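\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\hfill$\square$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Oblivious Feature Maps for String, Tree and Graph Kernels\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Johnson--Lindenstrauss lemma, any kernel can be replaced by a few random features without destroying large margins. Balcan, Blum and Vempala proved that a black-box kernel does not let one compute such features without seeing data, and asked whether this is possible for standard kernels. The answer is known to be yes for polynomial and Gaussian kernels.
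We answer the question for the dynamic programming kernels used on structured data. Every recursive convolution kernel of polynomial degree over explicit base features has a data-oblivious feature map computable in polynomial time. When all weights and base kernel values are nonnegative, it suffices that the base kernel itself has such a map. This covers the subsequence, rational, local alignment, global alignment, subset-tree and walk kernels.
We also show that the positive answer does not extend to all efficiently computable kernels. Unless $\mathsf{UP}\subseteq\mathsf{BQP}/\mathsf{poly}$, there is a polynomial-time kernel for which no oblivious map of polynomial size retains even an inverse polynomial correlation with large-margin labels. Under the same assumption, neither the degree bound nor nonnegativity can be dropped for general base kernels.
\end{abstract}

\section{Introduction}
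A kernel $K(x,y)=\ip{\Phi(x)}{\Phi(y)}$ gives a learner access to a feature space that is too large to write down. If the data is separable there with margin $\gamma$, then a random projection to about $\gamma^{-2}$ dimensions keeps almost all of it separable~\cite{AV06}. Balcan, Blum and Vempala~\cite{BBV06} studied whether such a low-dimensional map can be computed efficiently. They constructed one from unlabeled examples, and proved that examples are necessary when the kernel is a black box. Their main open question was whether natural, standard kernels admit efficient maps that are \emph{oblivious}, that is, drawn without looking at any data.

For the common kernels on vectors, such maps are now well known~\cite{RR07,PP13,AKK20}. The other main family of standard kernels consists of Haussler's convolution kernels~\cite{Hau99} on strings, time series, trees and graphs~\cite{LSS02,CD01,GFW03,KTI03,CHM04,SVUA04,CVBM07}. These sum over exponentially many ways of taking two objects apart, and they are evaluated by a dynamic program over \emph{pairs} of parts. A feature map has to do the corresponding work on each object separately, before the other object is known.

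\paragraph{Problem Definition.} Given a kernel $K$, we want to draw a map $\Psi$, independently of the data, such that for any two inputs $x,y$ of length at most $n$,
\begin{equation}\label{eq:goal}
\Pr\left[\left|\ip{\Psi(x)}{\Psi(y)}-\widehat K(x,y)\right|>\epsilon\right]\le\delta,
\qquad\text{where}\quad \widehat K(x,y):=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}.
\end{equation}
Drawing and evaluating $\Psi$ should take time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

The normalization in \eqref{eq:goal} is the one in which margins are measured, and it is the main source of difficulty. For example, a string of $n$ distinct letters has $2^n$ subsequences, so its self-similarity under the all-subsequences kernel is $2^n$. An estimator that samples pairs of subsequences comes with an error bound on the scale of $4^n$, which says nothing about \eqref{eq:goal}.

\subsection{Overview of Techniques and Contributions}
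We start from Zandieh's sketch of the convolutional neural tangent kernel (CNTK)~\cite{Zan21}. That kernel is also defined by a dynamic program over pairs, in its case pairs of pixels. The sketch keeps one vector per pixel, turns sums and products of kernels into direct sums and tensor products, and compresses the vectors after every layer. We apply this idea to arbitrary recursive decompositions, which raises two obstacles.

First, there are no common layers. Each object has its own recursion, a single object can contain exponentially many tree shapes, and one subexpression can occur many times in the same product. We therefore attach the random sketches to \emph{intervals of leaf positions}. Matching parts of different objects then meet the same sketches, while the sketches within any one product are independent.

Second, the analysis in~\cite{Zan21} tracks the error of each table entry, and survives the final pooling step because all entries are bounded from below. Our kernels have no such lower bound and pool at every step. We instead view the entire computation as a single linear map and expose its randomness one interval at a time. A shape with $D$ leaves uses fewer than $2D$ intervals, so sketches of dimension $m$ have total variance $O(D/m)$, however many shapes there are. The resulting algorithm runs in time linear in the size of one object's recursion and polynomial in $D$ (Theorem~\ref{thm:sketch}).

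Kernels on time series and attributed graphs compare their smallest parts with a base kernel, such as the Gaussian, whose features are themselves available only approximately. We prove that for nonnegative kernels, an inverse polynomial error in the base kernel stays small after summing over all decompositions. This gives a closure theorem (Theorem~\ref{thm:closure}), and margin-preserving maps with the dimension promised by the Johnson--Lindenstrauss lemma (Corollary~\ref{cor:margin}).

Next we ask whether the lower bound of~\cite{BBV06} is merely an effect of hiding the kernel in a black box. Under a worst-case complexity assumption, it is not (Theorem~\ref{thm:hard}). Our kernel tests whether two points lie on a line with a secret slope. Any useful feature map must have Fourier mass in the dual direction, from which a quantum algorithm recovers the secret. The same example shows that the hypotheses of the closure theorem are needed (Corollary~\ref{cor:tight}).

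These results have limits. ``Standard kernel'' is not a formal notion, and our positive answer concerns the class in Definition~\ref{def:rck}; we make no claim about determinantal kernels, for instance. For alignment kernels our maps take polynomial but not linear time. The negative result concerns maps that retain an inverse polynomial margin or correlation, and does not exclude separability with a smaller margin.

\subsection{Related Work}
Oblivious maps are known for shift-invariant kernels with a samplable spectral measure~\cite{RR07,MSW26}, for kernels arising from locality-sensitive hashing~\cite{AI09}, and for compositional kernels on a fixed skeleton~\cite{DFGS17,Zan21,ZHA21}. For the polynomial kernel, {\sc TensorSketch}~\cite{PP13,ANW14} has variance exponential in the degree, and Ahle et al.~\cite{AKK20} made the dependence polynomial by sketching recursively along a binary tree.

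The closest technical results extend this recursion to tree tensor networks~\cite{MWZ24,HNGN26}. They treat one tree, fixed in advance, with explicit vectors at the leaves. For chain-shaped recursions with explicit base features, a version of Theorem~\ref{thm:sketch} can be assembled from them one degree at a time. We add sums over exponentially many shapes, and base kernels that can only be approximated. Indexing by intervals is the usual way to make a noncommutative circuit ordered~\cite{HWY11}; here it supplies independence.

Several works study features for particular structured kernels. Distributed tree kernels~\cite{ZD12} compose random vectors by circular convolution. Their analysis assumes an idealized composition operator, and the implemented operators are assessed experimentally. The string features of~\cite{TYP18} go through an embedding of edit distance with moves, and those of~\cite{WYH19} define a new kernel. Explicit maps for graph kernels are surveyed in~\cite{KNM19}, and unbiased random features are known for walk kernels~\cite{CRSD25} and signature kernels~\cite{TOS23}. We know of no earlier polynomial-time map satisfying \eqref{eq:goal} for the subset-tree kernel, for the global alignment kernel, or for recursive convolution kernels in general.

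Our lower bound adapts an idea of Fortnow and Grochow~\cite{FG11}. Using Simon's algorithm~\cite{Sim97}, they showed that $\mathsf{UP}\subseteq\mathsf{BQP}$ if every polynomial-time equivalence relation has a polynomial-time complete invariant. Their equivalence classes have at most two elements, and on such classes random hashing already preserves margins up to a constant factor. We need exponentially large classes, and must extract the witness from a map that is only weakly correlated with them.

\section{Preliminaries and Notations}
We write $[D]=\{1,\ldots,D\}$, and $[i,j]$ for an interval of integers. The symbols $\otimes$ and $\oplus$ denote the tensor product and the orthogonal direct sum. Norms are Euclidean, $\epsilon,\delta\in(0,1/2)$, and $\widetilde O$ hides factors polylogarithmic in $D$, $1/\epsilon$ and $1/\delta$. Kernels are positive semidefinite, and we normalize only at inputs with $K(x,x)>0$. Explicit runtimes count arithmetic operations and hash evaluations. Statements about polynomial time refer to bit complexity, with rational input data.

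\begin{definition}[Sketchable kernel]
A kernel $K$ on a set of strings is \emph{sketchable} if a randomized algorithm, given $n,\epsilon,\delta$, outputs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ a Boolean circuit $\Psi$ satisfying \eqref{eq:goal} for all $x,y$ of length at most $n$, including $x=y$. Circuits output vectors in fixed-point binary notation.
\end{definition}

\begin{definition}[Margin and edge]
Let $P$ be a distribution on pairs $(x,\ell)$ with $\ell\in\{\pm1\}$. It has \emph{margin} $\gamma$ under $K$ if some unit vector $w$ satisfies $\ell\ip{w}{\Phi(x)}\ge\gamma\|\Phi(x)\|$ on the support of $P$. The \emph{edge} on $P$ of a random map $\Psi$ into a Euclidean unit ball is
\[ \EE_\Psi\left\|\EE_{(x,\ell)\sim P}\left[\ell\,\Psi(x)\right]\right\|^2. \]
\end{definition}

A nonnegligible edge is a weak requirement. Suppose that with probability $1/2$ over a map $\Psi$ with unit-norm outputs, some hyperplane through the origin has margin $\gamma'$ on all but a $\gamma'/4$ fraction of $P$. Its correlation with the label is then at least $\gamma'/2$, so the edge is at least $\gamma'^2/8$.

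\subsection{Sketching Background}
\begin{lemma}[Random projection~\cite{AV06}]\label{lem:jl}
For some $s^*=O(\epsilon^{-2}\log\frac1\delta)$, a matrix $G$ with $s^*$ rows and independent uniform entries $\pm1/\sqrt{s^*}$ satisfies $\Pr[|\ip{Gu}{Gv}-\ip uv|>\epsilon]\le\delta$ for any $u,v$ of norm at most $1$.
\end{lemma}

A {\sc CountSketch}~\cite{CCF02} is the linear map $e_a\mapsto\sigma(a)e_{h(a)}$ into $\RR^m$. Here the signs $\sigma(a)$ are uniform and $4$-wise independent, the values $h(a)\in\mathbb Z_m$ are uniform and pairwise independent, and $h$ is independent of $\sigma$. A {\sc TensorSketch}~\cite{PP13} uses two independent such pairs and sends $e_a\otimes e_b$ to $\sigma(a)\sigma'(b)e_{h(a)+h'(b)}$. Applying it to $u\otimes v$ with $u,v\in\RR^m$ is a cyclic convolution, which takes $O(m\log m)$ operations. Appendix~\ref{app:background} proves the following variant of the moment bound in~\cite{ANW14}.

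\begin{lemma}[One sketching step]\label{lem:step}
Let $Q:E\to\RR^m$ be either a {\sc CountSketch}, or the map $\bigoplus_kz_k\mapsto\sum_kT_kz_k$ for finitely many independent {\sc TensorSketch} maps $T_k$. For any finite-dimensional Euclidean space $W$ and any $z\in E\otimes W$,
\[ \EE\|(Q\otimes\Id)z\|^2=\|z\|^2,\qquad \Var\|(Q\otimes\Id)z\|^2\le\frac9m\|z\|^4. \]
\end{lemma}

\section{Recursive Convolution Kernels}
A convolution kernel cuts two objects into parts in all permitted ways, multiplies the kernels between corresponding parts, and adds up the results. The parts may be compared by convolution kernels in turn. In this section we describe such recursions by a single kernel, and then sketch it.

\subsection{Forest Kernel}
Fix a set of \emph{atoms} with a \emph{base kernel} $\kappa(u,v)=\ip{\phi(u)}{\phi(v)}$. A \emph{parse} is an atom or an ordered pair of parses. Its \emph{shape} is the underlying ordered binary tree, and its \emph{degree} is its number of leaves. For parses $t,t'$ of the same shape, let $\kappa(t,t')$ be the product of $\kappa$ over corresponding leaves. For different shapes, let $\kappa(t,t')=0$.

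\begin{definition}[Forest]\label{def:forest}
A \emph{forest} $F$ is a directed acyclic graph with a designated output node, in which each node computes a formal linear combination of parses:
\begin{enumerate}
\item A \emph{leaf} computes one atom.
\item A \emph{sum node} computes a combination $\sum_ew_eg_e$ of its children, with real weights.
\item A \emph{product node} computes $g_1\times g_2$, where $\times$ is the bilinear extension of pairing.
\end{enumerate}
We write $F[t]$ for the coefficient of the parse $t$ at the output, and $|F|$ for the number of nodes and edges. The forest is \emph{monotone} if its weights are nonnegative. It is a \emph{chain} if the right child of every product node is a leaf. A chain is \emph{graded} if every node other than the output generates parses of only one degree.
\end{definition}

The \emph{forest kernel} is
\[ K(F,F'):=\sum_{t,t'}F[t]\,F'[t']\,\kappa(t,t'), \]
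and $K_D$ denotes the same sum over parses of degree at most $D$. The usual dynamic program evaluates $K$ in $O(|F|\,|F'|)$ steps. It is bilinear at sum nodes, returns $\kappa$ on two leaves and $0$ on a leaf and a product, and uses
\[ K(g_1\times g_2,\;g_1'\times g_2')=K(g_1,g_1')\,K(g_2,g_2'). \]

To describe the feature space, let $\HH_1$ be the space containing the vectors $\phi(u)$, and let
\begin{equation}\label{eq:space}
\HH_s:=\bigoplus_{a=1}^{s-1}\HH_a\otimes\HH_{s-a}\qquad(s\ge2).
\end{equation}
Thus $\HH_s$ has one summand $\HH_1^{\otimes s}$ for each shape with $s$ leaves. Map a parse to the tensor product of its leaf features, placed in the summand of its shape. By linearity, the degree-$s$ part of a node $g$ gives a vector $\Phi_s(g)\in\HH_s$. Writing $\Phi_s(F)$ for this vector at the output, we have $K_D(F,F')=\sum_{s\le D}\ip{\Phi_s(F)}{\Phi_s(F')}$.

\subsection{Forest Sketch}
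Suppose first that the base features $\phi(u)\in\RR^d$ are given explicitly, each with at most $\nu$ nonzero coordinates. For each node $g$ and interval $[i,j]\subseteq[D]$, the algorithm keeps a vector $\psi_{i,j}(g)\in\RR^m$. It represents the parses of $g$ that would occupy leaf positions $i,\ldots,j$ in a larger parse.

\begin{definition}[Forest Sketch Algorithm]\label{def:alg}
Given a forest $F$ and parameters $D,\epsilon,\delta$, compute $\Psi(F)$ as follows.
\begin{enumerate}
\item[$\bullet$] Take $m=\Theta(D/\epsilon)$, $r=\Theta(\epsilon^{-1}\log\frac1\delta)$ and $s^*=\Theta(\epsilon^{-2}\log\frac1\delta)$, with sufficiently large constants.
\item[$\bullet$] Independently draw a {\sc CountSketch} $C_i:\RR^d\to\RR^m$ for each $i\in[D]$, a {\sc TensorSketch} $T_{i,k,j}$ for all $1\le i\le k<j\le D$, and a {\sc CountSketch} $R:\RR^{Dm}\to\RR^m$.
\item For a leaf $g$ with atom $u$, set $\psi_{i,i}(g)\gets C_i\phi(u)$, and $\psi_{i,j}(g)\gets0$ for $j>i$.
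\item For $g=\sum_ew_eg_e$, set $\psi_{i,j}(g)\gets\sum_ew_e\psi_{i,j}(g_e)$.
\item For $g=g_1\times g_2$, set
\[ \psi_{i,j}(g)\gets\sum_{k=i}^{j-1}T_{i,k,j}\big(\psi_{i,k}(g_1)\otimes\psi_{k+1,j}(g_2)\big). \]
\item At the output node $g$, set $\psi(F)\gets R\bigoplus_{j=1}^D\psi_{1,j}(g)$.
\item Repeat the above with $r$ independent draws to obtain $\psi^{(1)}(F),\ldots,\psi^{(r)}(F)$. With $G\in\RR^{s^*\times rm}$ as in Lemma~\ref{lem:jl} and the convention $0/0=0$, return
\[ \Psi(F)\gets\frac1{\sqrt r}\,G\,\bigoplus_{l=1}^r\frac{\psi^{(l)}(F)}{\|\psi^{(l)}(F)\|}. \]
\end{enumerate}
All random maps are drawn once and shared by all forests.
\end{definition}

\begin{theorem}\label{thm:sketch}
For every $D\ge1$ and $\epsilon,\delta$, the map $\Psi$ of Definition~\ref{def:alg} has dimension $O(\epsilon^{-2}\log\frac1\delta)$ and the following properties.
\begin{enumerate}
\item For any forests $F,F'$ with weights of either sign and $K_D(F,F),K_D(F',F')>0$,
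\[ \Pr\left[\left|\ip{\Psi(F)}{\Psi(F')}-\widehat K_D(F,F')\right|>\epsilon\right]\le\delta. \]
\item The time to compute $\Psi(F)$ is
\[ \widetilde O\left(D^c\,|F|\left(\frac D{\epsilon^2}+\frac\nu\epsilon\right)+\frac D{\epsilon^4}\right), \]
where $c=3$ in general, $c=1$ for chains, and $c=0$ for graded chains.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sketch}. The algorithm never needs $K_D(F,F)$, whose evaluation by the dynamic program would already take time quadratic in $|F|$.

\subsection{General Base Kernels and Margins}
Some standard kernels sum over infinitely many parses, so we allow this in the definition of our class.

\begin{definition}[Recursive convolution kernel]\label{def:rck}
Suppose each input $x$ is assigned a formal combination $F_x$ of parses, finite in each degree, with $0<\sum_s\|\Phi_s(F_x)\|^2<\infty$. Suppose also that a forest agreeing with $F_x$ up to degree $D$ can be constructed in time $\mathrm{poly}(|x|,D)$. Then
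\[ K(x,y):=\sum_{s\ge1}\ip{\Phi_s(F_x)}{\Phi_s(F_y)} \]
is a \emph{recursive convolution kernel}. It has \emph{polynomial degree} if there is a polynomial $D=D(n,1/\epsilon)$ such that $K_D(F_x,F_x)\ge(1-\epsilon)K(x,x)$ for all $\epsilon$ and all $|x|\le n$.
\end{definition}

\begin{theorem}\label{thm:closure}
A recursive convolution kernel of polynomial degree is sketchable in each of the following cases.
\begin{enumerate}
\item The nonzero coordinates of $\phi(u)$ can be listed in time polynomial in the length of $u$.
\item The forests are monotone, and $\kappa$ is a sketchable kernel with $\kappa(u,v)\ge0$ and $\kappa(u,u)=1$ for all atoms $u,v$.
\end{enumerate}
\end{theorem}

The unit diagonal is only a normalization, since the norms of the atoms can be moved into the weights. Sketchability gives the guarantee sought in~\cite{BBV06}.

\begin{cor}\label{cor:margin}
Let $K$ be sketchable. In time $\mathrm{poly}(n,1/\gamma,\log\frac1{\eta\delta})$ one can draw, without data, a map $\Psi$ of dimension $O(\gamma^{-2}\log\frac1{\eta\delta})$ with the following property. For any distribution $P$ of margin $\gamma$ on inputs of length at most $n$, with probability at least $1-\delta$, some hyperplane has margin $\gamma/2$ on the images of all but an $\eta$ fraction of $P$.
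\end{cor}
Both statements are proved in Appendix~\ref{app:closure}.

\section{Efficient Kernels without Feature Maps}
We now show that an efficient program for a kernel is not enough, even if the designer of the feature map can read it.

\subsection{Line Kernel}
Recall that a language $L$ is in $\mathsf{UP}$ if it has a polynomial-time verifier $V(y,s)$ that accepts exactly one witness $s$ when $y\in L$, and none otherwise. By padding, we assume that witnesses have length $k=k(|y|)\ge|y|$ of the form $2\cdot3^j$. We identify them with the elements of the field $\FF=\FF_2[X]/(X^k+X^{k/2}+1)$.

\begin{definition}[Line kernel]\label{def:line}
Inputs are triples $x=(y,a,b)$ with $a,b\in\FF$. Set $K_L(x,x')=1$ if $x=x'$, or if
\[ y=y',\qquad a\ne a',\qquad\text{and}\quad V\left(y,\frac{b-b'}{a-a'}\right)\text{ accepts}. \]
In all other cases set $K_L(x,x')=0$.
\end{definition}

This function is computable in polynomial time and is the indicator of an equivalence relation. If $y$ has witness $s$, its classes are the parallel lines $\{(y,a,sa+c):a\in\FF\}$ for $c\in\FF$. If $y$ has no witness, its classes are single points. Hence $K_L$ is a kernel, with one orthonormal feature per class. As in two-out-of-many secret sharing, two points of a class reveal $s$, while one uniformly random point is independent of it.

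\subsection{Hardness of Oblivious Maps}
\begin{theorem}\label{thm:hard}
The following statements hold.
\begin{enumerate}
\item Let $L\in\mathsf{UP}$ and let $p$ be a polynomial. Suppose that for every $n$ there is a distribution on Boolean circuits of size $p(n)$, with outputs in the unit ball, whose edge is at least $1/p(n)$ on every distribution of margin $1/2$ under $K_L$ on inputs of length at most $n$. Then $L\in\mathsf{BQP}/\mathsf{poly}$. In particular, this conclusion holds if $K_L$ is sketchable.
\item Suppose a randomized polynomial-time algorithm turns any Boolean circuit computing a $\{0,1\}$-valued kernel with unit diagonal into a circuit with outputs in the unit ball and inverse polynomial edge on every distribution of margin $1/2$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{enumerate}
\end{theorem}

The first part does not require the distribution on circuits to be efficiently samplable. The assumption $\mathsf{UP}\not\subseteq\mathsf{BQP}/\mathsf{poly}$ holds, for example, if some injective one-way function is secure against polynomial-size quantum circuits.

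\begin{cor}\label{cor:tight}
Assume $\mathsf{UP}\not\subseteq\mathsf{BQP}/\mathsf{poly}$. Then the second case of Theorem~\ref{thm:closure} becomes false if any one of the following hypotheses is removed: polynomial degree, monotonicity of the forests, or nonnegativity of $\kappa$.
\end{cor}
We prove both statements in Appendix~\ref{app:hard}.

\section{Applications}
We finish by writing down forests for standard kernels. Below, $\#$ is a marker atom, and discrete symbols have orthonormal features. Adding such symbols to a sketchable base kernel keeps it sketchable, since they can be hashed to random sign vectors in separate coordinates. Nodes with out-of-range indices are zero. The table gives the factor $D^{c+1}|F|$ that multiplies $\epsilon^{-2}$ in Theorem~\ref{thm:sketch}, for explicit base features.

\begin{center}
\begin{tabular}{lllll}
\toprule
Kernel & Forest & $|F|$ & $D$ & $D^{c+1}|F|$\\
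\midrule
Subsequences of length $k$ & graded chain & $O(nk)$ & $k$ & $O(nk^2)$\\
Walks on at most $k$ vertices & graded chain & $O(nk)$ & $k$ & $O(nk^2)$\\
Rational, fixed transducer & chain & $O(n)$ & $O(n)$ & $O(n^3)$\\
Local alignment & chain & $O(n)$ & $n+1$ & $O(n^3)$\\
Subset trees & general & $O(n)$ & $\le n$ & $O(nD^4)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Gap-Weighted Subsequences~\cite{LSS02}.} The occurrence $x_{i_1}\cdots x_{i_k}$ has weight $\lambda^{i_k-i_1+1}$. Take
\[ A_{i,1}=\lambda x_i,\qquad B_{i,l}=\lambda B_{i-1,l}+A_{i,l},\qquad A_{i,l+1}=\lambda\,(B_{i-1,l}\times x_i), \]
with output $\sum_iA_{i,k}$. The node $A_{i,l}$ collects the occurrences of length $l$ ending at position $i$.

\paragraph{Walk Kernels~\cite{GFW03,KTI03}.} Consider a graph with $n$ vertices and edges in total, atoms $u_v$, start weights $p$, transition weights $w$ and stop weights $q$. Take $A_{v,1}=p(v)u_v$ and $A_{v,l+1}=\big(\sum_{v'}w(v',v)A_{v',l}\big)\times u_v$, with output $\sum_{l\le k}\sum_vq(v)A_{v,l}$.

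\paragraph{Rational Kernels~\cite{CHM04}.} Let $K(x,y)=\sum_zT(x,z)T(y,z)$ for a weighted transducer $T$ in which every cycle reads an input letter. Then $T(x,\cdot)$ is an acyclic weighted automaton of size $O(n)$. Give each state a sum node, and start from $\#$ at the initial state. A transition of weight $w$ from a state with node $A$ contributes $w(A\times a)$ to its target if it writes $a$, and $wA$ if it writes nothing. The same construction gives the expected likelihood kernel~\cite{JKH04} between hidden Markov models with a finite horizon.

\paragraph{Local Alignment~\cite{SVUA04}.} Aligned letters are compared by a positive semidefinite substitution kernel, and a gap of $j\ge1$ letters in either string has weight $\alpha\beta^{j-1}$. Take
\[ A_i=(\#+A_{i-1}+\alpha B_{i-2})\times x_i,\qquad B_i=\beta B_{i-1}+A_i, \]
with output $\#+\sum_iA_i$. The node $A_i$ collects the choices of aligned positions that end at $i$.

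\paragraph{Subset Trees~\cite{CD01}.} For a tree node $v$ with production symbol $\pi_v$ and nonterminal children $c_1,\ldots,c_r$, take
\[ A_v=\sqrt\lambda\,\Big(\cdots\big(\pi_v\times(\#+A_{c_1})\big)\times\cdots\times(\#+A_{c_r})\Big), \]
with output $\sum_vA_v$. Every parse of $A_v$ has leftmost leaf $\pi_v$. Hence $K(A_v,A_{v'})$ vanishes when the productions differ, and otherwise equals $\lambda\prod_j(1+K(A_{c_j},A_{c'_j}))$. This is the Collins--Duffy recursion. The degree of a parse is the number of nonterminal nodes in its fragment.

\paragraph{Global Alignment~\cite{CVBM07,Cut11}.} This kernel on time series is $\sum_\pi\prod_{(i,j)\in\pi}k(x_i,y_j)$, summed over warping paths $\pi$. Let $k=\theta\kappa/(1-\theta\kappa)$ for a constant $\theta\in(0,1)$ and the Gaussian kernel $\kappa$; the choice $\theta=1/2$ is that of~\cite{Cut11}. Take
\[ A_{1,1}=\sqrt\theta\,x_1,\qquad A_{i,1}=0\quad(i>1),\qquad A_{i,l+1}=\sqrt\theta\,\big((A_{i,l}+A_{i-1,l})\times x_i\big), \]
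and $F_x=\sum_lA_{n,l}$. Its parses are the ways of repeating each entry of $x$ at least once. As observed in~\cite{CVBM07}, two such repetitions of equal length determine a warping path with a positive multiplicity at each cell. Summing out a multiplicity gives $\sum_{c\ge1}(\theta\kappa)^c=k$, so we obtain the required kernel.

In $K(x,x)$, a path has fewer than $2n$ cells, and each multiplicity has weighted mean at most $1/(1-\theta)$. By Markov's inequality, $D=\lceil2n/((1-\theta)\epsilon)\rceil$ captures a $1-\epsilon$ fraction of $K(x,x)$. The Gaussian kernel is sketchable~\cite{RR07}, so the second case of Theorem~\ref{thm:closure} applies.

\paragraph{Private Learning.} Since our maps do not depend on the data, they can be published at no cost in privacy. Any differentially private learner for large-margin halfspaces, such as that of~\cite{NUZ20}, can then be run on the features. This extends the approach of~\cite{CMS11} from shift-invariant kernels to all the kernels above.

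\begin{thebibliography}{CVBM07}\small
\bibitem[AI09]{AI09} A.~Andoni and P.~Indyk. Dimension reduction in kernel spaces from locality-sensitive hashing. Manuscript, 2009.
\bibitem[AKK+20]{AKK20} T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
\bibitem[ANW14]{ANW14} H.~Avron, H.~Nguyen and D.~Woodruff. Subspace embeddings for the polynomial kernel. NIPS, 2014.
\bibitem[AV06]{AV06} R.~Arriaga and S.~Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning}, 2006.
\bibitem[BBV06]{BBV06} M.-F.~Balcan, A.~Blum and S.~Vempala. Kernels as features: on kernels, margins, and low-dimensional mappings. \emph{Machine Learning}, 2006.
\bibitem[BV97]{BV97} E.~Bernstein and U.~Vazirani. Quantum complexity theory. \emph{SIAM J. Comput.}, 1997.
\bibitem[CCF02]{CCF02} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
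\bibitem[CD01]{CD01} M.~Collins and N.~Duffy. Convolution kernels for natural language. NIPS, 2001.
\bibitem[CHM04]{CHM04} C.~Cortes, P.~Haffner and M.~Mohri. Rational kernels: theory and algorithms. \emph{JMLR}, 2004.
\bibitem[CMS11]{CMS11} K.~Chaudhuri, C.~Monteleoni and A.~Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
\bibitem[CRSD25]{CRSD25} K.~Choromanski, I.~Reid, A.~Sehanobish and A.~Dubey. Optimal time complexity algorithms for computing general random walk graph kernels on sparse graphs. AISTATS, 2025.
\bibitem[Cut11]{Cut11} M.~Cuturi. Fast global alignment kernels. ICML, 2011.
\bibitem[CVBM07]{CVBM07} M.~Cuturi, J.-P.~Vert, \O.~Birkenes and T.~Matsui. A kernel for time series based on global alignments. ICASSP, 2007.
\bibitem[DFGS17]{DFGS17} A.~Daniely, R.~Frostig, V.~Gupta and Y.~Singer. Random features for compositional kernels. arXiv preprint, 2017.
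\bibitem[FG11]{FG11} L.~Fortnow and J.~Grochow. Complexity classes of equivalence problems revisited. \emph{Information and Computation}, 2011.
\bibitem[GFW03]{GFW03} T.~G\"artner, P.~Flach and S.~Wrobel. On graph kernels: hardness results and efficient alternatives. COLT, 2003.
\bibitem[Hau99]{Hau99} D.~Haussler. Convolution kernels on discrete structures. Technical report, UC Santa Cruz, 1999.
\bibitem[HNGN26]{HNGN26} M.~Heddes, I.~Nunes, T.~Givargis and A.~Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.
\bibitem[HWY11]{HWY11} P.~Hrube\v s, A.~Wigderson and A.~Yehudayoff. Non-commutative circuits and the sum-of-squares problem. \emph{J. Amer. Math. Soc.}, 2011.
\bibitem[JKH04]{JKH04} T.~Jebara, R.~Kondor and A.~Howard. Probability product kernels. \emph{JMLR}, 2004.
\bibitem[KNM+19]{KNM19} N.~Kriege, M.~Neumann, C.~Morris, K.~Kersting and P.~Mutzel. A unifying view of explicit and implicit feature maps of graph kernels. \emph{Data Mining and Knowledge Discovery}, 2019.
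\bibitem[KTI03]{KTI03} H.~Kashima, K.~Tsuda and A.~Inokuchi. Marginalized kernels between labeled graphs. ICML, 2003.
\bibitem[LSS+02]{LSS02} H.~Lodhi, C.~Saunders, J.~Shawe-Taylor, N.~Cristianini and C.~Watkins. Text classification using string kernels. \emph{JMLR}, 2002.
\bibitem[MSW26]{MSW26} S.~Mahabadi, S.~Silwal and T.~Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
\bibitem[MWZ24]{MWZ24} A.~Mahankali, D.~Woodruff and Z.~Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. ITCS, 2024.
\bibitem[NUZ20]{NUZ20} H.~Nguyen, J.~Ullman and L.~Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT, 2020.
\bibitem[PP13]{PP13} N.~Pham and R.~Pagh. Fast and scalable polynomial kernels via explicit feature maps. KDD, 2013.
\bibitem[RR07]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. NIPS, 2007.
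\bibitem[Sim97]{Sim97} D.~Simon. On the power of quantum computation. \emph{SIAM J. Comput.}, 1997.
\bibitem[SVUA04]{SVUA04} H.~Saigo, J.-P.~Vert, N.~Ueda and T.~Akutsu. Protein homology detection using string alignment kernels. \emph{Bioinformatics}, 2004.
\bibitem[TOS23]{TOS23} C.~T\'oth, H.~Oberhauser and Z.~Szab\'o. Random Fourier signature features. arXiv preprint, 2023.
\bibitem[TYP18]{TYP18} Y.~Tabei, Y.~Yamanishi and R.~Pagh. Space-efficient feature maps for string alignment kernels. arXiv:1802.06382, 2018.
\bibitem[VV86]{VV86} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem[WYH+19]{WYH19} L.~Wu, I.~Yen, S.~Huo, L.~Zhao, K.~Xu, L.~Ma, S.~Ji and C.~Aggarwal. Efficient global string kernel with random features: beyond counting substructures. arXiv:1911.11121, 2019.
\bibitem[Zan21]{Zan21} A.~Zandieh. Learning with neural tangent kernels in near input sparsity time. arXiv:2104.00415, 2021.
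\bibitem[ZD12]{ZD12} F.~M.~Zanzotto and L.~Dell'Arciprete. Distributed tree kernels. ICML, 2012.
\bibitem[ZHA+21]{ZHA21} A.~Zandieh, I.~Han, H.~Avron, N.~Shoham, C.~Kim and J.~Shin. Scaling neural tangent kernels via sketching and random features. NeurIPS, 2021.
\end{thebibliography}

\appendix

\section{Sketching Background: Sums of {\sc TensorSketch} Maps}\label{app:background}
\begin{proofof}{Lemma~\ref{lem:step}}
First let $W=\RR$. In both cases $Q$ sends each basis vector $e_\alpha$ to $s_\alpha e_{H(\alpha)}$, with signs independent of $H$. In the second case $\alpha=(k,a,b)$, $s_\alpha=\sigma_k(a)\sigma_k'(b)$ and $H(\alpha)=h_k(a)+h'_k(b)$. For $\alpha\ne\beta$ we have $\EE s_\alpha s_\beta=0$ and $\Pr[H(\alpha)=H(\beta)]=1/m$. Therefore
\[ \|Qz\|^2-\|z\|^2=\sum_{\alpha\ne\beta}z_\alpha z_\beta s_\alpha s_\beta\,\mathbf 1[H(\alpha)=H(\beta)] \]
has mean zero. Expand its square. Each product of four signs $s_\alpha$ has expectation $0$ or $1$, and each product of two indicators has expectation at most $1/m$. Hence
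\[ \Var\|Qz\|^2\le\frac1m\,\EE\Big(\sum_\alpha|z_\alpha|s_\alpha\Big)^4. \]
A vector $\sigma$ of $4$-wise independent signs satisfies $\EE\ip\sigma v^4\le3\|v\|^4$, which settles the {\sc CountSketch} case. In the other case the inner sum is $\sigma^\top M\sigma'$, where $\sigma$ and $\sigma'$ concatenate the signs over $k$, and $\|M\|_F=\|z\|$. Conditioning on $\sigma'$, and then applying Minkowski's inequality to the rows $M_i$, gives
\[ \EE(\sigma^\top M\sigma')^4\le3\,\EE\|M\sigma'\|^4\le3\Big(\sum_i\sqrt{\EE\ip{M_i}{\sigma'}^4}\Big)^2\le9\|z\|^4. \]
For general $W$, write $z=\sum_lz_l\otimes e_l$ in an orthonormal basis. Then $\|(Q\otimes\Id)z\|^2=\sum_l\|Qz_l\|^2$ has mean $\|z\|^2$, and its standard deviation is at most $\sum_l3\|z_l\|^2/\sqrt m$.
\end{proofof}

\section{Forest Sketch: Claims and Invariants}\label{app:sketch}
Fix one of the $r$ repetitions. Using \eqref{eq:space} with $\HH_1=\RR^d$, define linear maps $S_{i,j}:\HH_{j-i+1}\to\RR^m$ by $S_{i,i}=C_i$ and
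\begin{equation}\label{eq:S}
S_{i,j}\Big(\bigoplus_{k=i}^{j-1}z_k\Big)=\sum_{k=i}^{j-1}T_{i,k,j}(S_{i,k}\otimes S_{k+1,j})z_k,\qquad z_k\in\HH_{k-i+1}\otimes\HH_{j-k}.
\end{equation}
On $\HH:=\bigoplus_{s\le D}\HH_s$, let $S:=R\circ\bigoplus_{s\le D}S_{1,s}$.

\begin{lemma}[Invariant of the Forest Sketch]\label{lem:invariant}
For every node $g$ and interval $[i,j]$, we have $\psi_{i,j}(g)=S_{i,j}\Phi_{j-i+1}(g)$. In particular, $\psi(F)=S\bigoplus_{s\le D}\Phi_s(F)$.
\end{lemma}
\begin{proof}
We use induction in topological order. The claim holds at leaves by definition and at sum nodes by linearity. At a product node we have $\Phi_1(g_1\times g_2)=0$ and $\Phi_s(g_1\times g_2)=\bigoplus_a\Phi_a(g_1)\otimes\Phi_{s-a}(g_2)$. Substituting this into \eqref{eq:S} gives step~3 of Definition~\ref{def:alg}.
\end{proof}

The map $S$ does not depend on the forest. We now show that it nearly preserves any fixed inner product in $\HH$.

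\begin{lemma}[Variance of the Forest Sketch]\label{lem:variance}
If $m\ge36D$, then for all $u,v\in\HH$,
\[ \EE\ip{Su}{Sv}=\ip uv,\qquad\Var\ip{Su}{Sv}\le\frac{36D}m\|u\|^2\|v\|^2. \]
\end{lemma}
\begin{proof}
We factor $S$ into independent steps and bound the contribution of each.

\medskip\noindent{\bf (1) Factorization.} Identify each node of a shape with the interval of leaves below it. List the subintervals of $[D]$ as $I_1,\ldots,I_N$ in order of nondecreasing length. Call $I_1,\ldots,I_\tau$ \emph{processed} at time $\tau$. The \emph{$\tau$-pruning} of a shape is obtained by deleting all proper descendants of processed nodes. Each leaf of a pruning is either a processed interval, to which we assign $\RR^m$, or an unprocessed singleton, to which we assign $\RR^d$. Let $\HH^{(\tau)}$ be the direct sum, over the distinct $\tau$-prunings of shapes with at most $D$ leaves, of the tensor products of their leaf spaces. Then $\HH^{(0)}=\HH$ and $\HH^{(N)}=\bigoplus_{s\le D}\RR^m$.

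Consider $I_\tau=[i,j]$ with $i<j$. In a $(\tau-1)$-pruning containing $I_\tau$, both children of $I_\tau$ are shorter, so they are processed leaves. The $(\tau-1)$-prunings that contain $I_\tau$ and lead to the same $\tau$-pruning thus differ only in the point $k$ at which $I_\tau$ is split, and every $k\in[i,j-1]$ occurs. Prunings without $I_\tau$ do not change. After reordering tensor factors, we can therefore write
\[ \HH^{(\tau-1)}=(E_\tau\otimes W_\tau)\oplus W'_\tau,\qquad\HH^{(\tau)}=(\RR^m\otimes W_\tau)\oplus W'_\tau, \]
where $E_\tau=\bigoplus_{k=i}^{j-1}\RR^m\otimes\RR^m$, and $W'_\tau$ collects the prunings without $I_\tau$. Let $Q_\tau(\bigoplus_kz_k)=\sum_kT_{i,k,j}z_k$. For a singleton $I_\tau=[i,i]$, the same decomposition holds with $E_\tau=\RR^d$, and we let $Q_\tau=C_i$.

Step $\tau$ is the map $(Q_\tau\otimes\Id)\oplus\Id$. We add a last step $Q_{N+1}=R$, with $W_{N+1}=\RR$ and $W'_{N+1}=0$. Let $\Lambda_\tau$ be the composition of the first $\tau$ steps, with $\Lambda_0=\Id$. On a pure tensor of any given shape, these steps evaluate \eqref{eq:S} from the leaves upward. By linearity, $\Lambda_{N+1}=S$.

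Let $P_\tau$ be the orthogonal projection of $\HH$ onto the shapes containing the node $I_\tau$, and let $P_{N+1}=\Id$. A shape has at most $2D-1$ nodes, so
\begin{equation}\label{eq:mass}
\sum_{\tau=1}^{N+1}\|P_\tau z\|^4\le\|z\|^2\sum_{\tau=1}^{N+1}\|P_\tau z\|^2\le2D\|z\|^4.
\end{equation}
The proper ancestors of $I_\tau$ are longer than $I_\tau$, so none is processed before time $\tau$. Hence a shape contains $I_\tau$ exactly when its $(\tau-1)$-pruning does. It follows that the component of $\Lambda_{\tau-1}z$ in $E_\tau\otimes W_\tau$ is $\Lambda_{\tau-1}P_\tau z$.

\medskip\noindent{\bf (2) Induction.} For any fixed $z\in\HH$, the last observation gives
\[ \|\Lambda_\tau z\|^2-\|\Lambda_{\tau-1}z\|^2=\|(Q_\tau\otimes\Id)\Lambda_{\tau-1}P_\tau z\|^2-\|\Lambda_{\tau-1}P_\tau z\|^2. \]
The maps $Q_\tau$ are independent. By Lemma~\ref{lem:step}, $\|\Lambda_\tau z\|^2$ is a martingale with mean $\|z\|^2$, and
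\[ \Var\|\Lambda_\tau z\|^2\le\frac9m\sum_{t=1}^\tau\EE\|\Lambda_{t-1}P_tz\|^4. \]
We claim that $\EE\|\Lambda_\tau z\|^4\le2\|z\|^4$ for all $\tau$ and all $z$. This is clear for $\tau=0$. If it holds at all earlier times, we apply it to the vectors $P_tz$ and use \eqref{eq:mass} to get
\[ \Var\|\Lambda_\tau z\|^2\le\frac{18}m\sum_{t=1}^{\tau}\|P_tz\|^4\le\frac{36D}m\|z\|^4\le\|z\|^4. \]
This proves the claim at time $\tau$. At $\tau=N+1$, the same display proves the lemma for $u=v$.

\medskip\noindent{\bf (3) Polarization.} For unit vectors $u,v$, write $4\ip{Su}{Sv}=\|S(u+v)\|^2-\|S(u-v)\|^2$. Then $\ip{Su}{Sv}$ has mean $\ip uv$, and its standard deviation is at most
$\frac14\sqrt{36D/m}\,(\|u+v\|^2+\|u-v\|^2)=\sqrt{36D/m}$.
\end{proof}

Normalizing each repetition makes its contribution bounded, and introduces only a second-order bias.

\begin{lemma}[Normalization]\label{lem:cosine}
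Let $m\ge36D$, let $u,v\in\HH$ be unit vectors, and put $\rho=\ip uv$. Let $X=\ip{Su}{Sv}/(\|Su\|\|Sv\|)$, with $0/0=0$. Then both $|\EE X-\rho|$ and $\EE(X-\rho)^2$ are $O(D/m)$.
\end{lemma}
\begin{proof}
Put $a=\|Su\|^2-1$, $b=\|Sv\|^2-1$, $c=\ip{Su}{Sv}-\rho$ and $\Delta=\sqrt{a^2+b^2+c^2}$. By Lemma~\ref{lem:variance}, $\EE\Delta^2\le108D/m$, and $Y:=c-\rho(a+b)/2$ has mean zero. Also $|Y|\le2\Delta$.

If $\Delta\le1/2$, then $X=(\rho+c)/\sqrt{(1+a)(1+b)}$. On this ball, the first and second derivatives in $(a,b,c)$ are bounded by an absolute constant. Taylor's theorem gives $|X-\rho|=O(\Delta)$ and $|X-\rho-Y|=O(\Delta^2)$. If $\Delta>1/2$, then $|X-\rho|\le2\le4\Delta$ and $|X-\rho-Y|\le6\Delta\le12\Delta^2$. Thus both estimates always hold, and we take expectations.
\end{proof}

\begin{lemma}[Runtime of the Forest Sketch]\label{lem:time}
One repetition takes $O(D^c|F|(m\log m+\nu))$ operations, with $c$ as in Theorem~\ref{thm:sketch}. For rational data, its bit complexity is polynomial in $D$, $m$ and the input length.
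\end{lemma}
\begin{proof}
Each leaf is sketched at $D$ positions. Each edge of a sum node costs $O(D^2)$ vector operations, and each product node costs $O(D^3)$ convolutions. In a chain only the split $k=j-1$ contributes, so we need only the intervals $[1,j]$ and, at leaves, the singletons. This leaves $O(D)$ vector operations per edge. In a graded chain only one value of $j$ is relevant at each edge. The map $R$ is applied only to the blocks that have been computed.

For the bit complexity, note that a parse of degree at most $D$ has fewer than $2D$ nodes, and each is reached through fewer than $|F|$ sum edges. Every computed entry is therefore a signed sum of at most $2^{\mathrm{poly}}$ products, each involving at most $2D|F|$ weights and $D$ feature entries. These numbers have a common denominator of polynomial length, and the convolutions can be computed exactly.
\end{proof}

The same count shows that in a monotone forest, a relative error $\eta$ in each weight changes each coefficient of degree at most $D$ by a factor within $(1\pm\eta)^{2D|F|}$. When $\kappa\ge0$, irrational weights such as $\sqrt\lambda$ can thus be rounded to polynomially many bits.

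\begin{proofof}{Theorem~\ref{thm:sketch}}
Let $u,v$ be the normalizations of $\bigoplus_{s\le D}\Phi_s(F)$ and $\bigoplus_{s\le D}\Phi_s(F')$, so that $\rho=\ip uv=\widehat K_D(F,F')$. By Lemma~\ref{lem:invariant}, the inner product before applying $G$ is the mean of $r$ independent copies of the variable $X\in[-1,1]$ of Lemma~\ref{lem:cosine}. Our choice of $m$ gives $|\EE X-\rho|\le\epsilon/4$ and $\Var X\le\epsilon$. By Bernstein's inequality, the mean is within $\epsilon/4$ of $\EE X$ except with probability $2e^{-\Omega(r\epsilon)}\le\delta/2$. The vectors passed to $G$ have norm at most $1$. By Lemma~\ref{lem:jl}, $G$ adds an error of at most $\epsilon/2$ except with probability $\delta/2$.

{\bf Runtime:} We multiply the bound of Lemma~\ref{lem:time} by $r$, and add $O(rms^*)=\widetilde O(D/\epsilon^4)$ for the last step.
\end{proofof}

\section{General Base Kernels: Stability and Margins}\label{app:closure}
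The next lemma is where nonnegativity is used. Its bound does not depend on the number of parses.

\begin{lemma}[Sensitivity to the base kernel]\label{lem:stable}
Let $\kappa\ge0$ have unit diagonal, and let $F,F'$ be monotone forests whose atom sets $U,U'$ have size at most $N$. Suppose $|\tilde\kappa-\kappa|\le\eta$ on $U\times U'$, and let $\widetilde K_D$ be the truncated forest kernel with base $\tilde\kappa$. Then
\[ \left|\widetilde K_D(F,F')-K_D(F,F')\right|\le\left((1+N\eta)^D-1\right)\sqrt{K_D(F,F)\,K_D(F',F')}. \]
\end{lemma}
\begin{proof}
Fix a shape with $s\le D$ leaves. Let $f:U^s\to\RR_{\ge0}$ and $f':(U')^s\to\RR_{\ge0}$ be the coefficients of $F$ and $F'$ on this shape, and let $z,z'\in\HH_1^{\otimes s}$ be the corresponding feature vectors for $\kappa$. With $e=\tilde\kappa-\kappa$, we have
\[ \prod_{i=1}^s\tilde\kappa(u_i,v_i)-\prod_{i=1}^s\kappa(u_i,v_i)=\sum_{\emptyset\ne J\subseteq[s]}\ \prod_{i\in J}e(u_i,v_i)\prod_{i\notin J}\kappa(u_i,v_i). \]
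Fix $J$. For $u\in U^J$, define
\[ A_u:=\sum_{w\in U^{[s]\setminus J}}f(u,w)\bigotimes_{i\notin J}\phi(w_i), \]
and define $A'_v$ in the same way from $f'$. The contribution of $J$ to the error on this shape is
\[ \sum_{u,v}\Big(\prod_{i\in J}e(u_i,v_i)\Big)\ip{A_u}{A'_v}. \]
There are at most $N^{|J|}$ values of each of $u$ and $v$. By the Cauchy--Schwarz inequality, the absolute value of this contribution is at most
\[ \eta^{|J|}\sum_u\|A_u\|\sum_v\|A'_v\|\le(N\eta)^{|J|}\Big(\sum_u\|A_u\|^2\Big)^{1/2}\Big(\sum_v\|A'_v\|^2\Big)^{1/2}. \]
Since $f$ and $\kappa$ are nonnegative, every inner product $\ip{A_u}{A_{\bar u}}$ is nonnegative. Keeping only the diagonal terms therefore gives
\[ \|z\|^2=\sum_{u,\bar u\in U^J}\Big(\prod_{i\in J}\kappa(u_i,\bar u_i)\Big)\ip{A_u}{A_{\bar u}}\ge\sum_u\|A_u\|^2, \]
and likewise for $z'$. Summing over $J$, the error on this shape is at most $((1+N\eta)^s-1)\|z\|\|z'\|$. The lemma follows by the Cauchy--Schwarz inequality over shapes.
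\end{proof}

\begin{proofof}{Theorem~\ref{thm:closure}}
Take $D=D(n,8/\epsilon)$ from Definition~\ref{def:rck}, and let $F,F'$ be the forests constructed for $x,y$. Let $\alpha,\beta\le\epsilon/8$ be the fractions of $K(x,x)$ and $K(y,y)$ that come from degrees above $D$. Different degrees are orthogonal, so
\[ \left|\widehat K(x,y)-\widehat K_D(F,F')\right|\le1-\sqrt{(1-\alpha)(1-\beta)}+\sqrt{\alpha\beta}\le\epsilon/4. \]
In the first case, it remains to apply Theorem~\ref{thm:sketch} with error $\epsilon/4$.

In the second case, let $N=\mathrm{poly}(n,D)$ bound the number and the length of the atoms in these forests. Draw a feature map $\tilde\phi$ for $\kappa$ with error $\eta=\epsilon/(32ND)$ and failure probability $\delta/(8N^2)$. Put $\tilde\kappa(u,v)=\langle\tilde\phi(u),\tilde\phi(v)\rangle$. With probability at least $1-\delta/2$, we have $|\tilde\kappa-\kappa|\le\eta$ on all pairs among the at most $2N$ atoms of $F$ and $F'$. Condition on such a map $\tilde\phi$.

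Let $\theta=(1+N\eta)^D-1\le\epsilon/16$. Applying Lemma~\ref{lem:stable} to $(F,F')$, $(F,F)$ and $(F',F')$ shows that the diagonal values of $\widetilde K_D$ are positive, and that the normalizations of $\widetilde K_D$ and $K_D$ differ at $(F,F')$ by at most $2\theta/(1-\theta)\le\epsilon/4$. The features $\tilde\phi$ are explicit, so we apply Theorem~\ref{thm:sketch} to them with error $\epsilon/4$, failure probability $\delta/2$, and fresh randomness.

In both cases we compute step~5 of Definition~\ref{def:alg} to enough bits that rounding changes inner products by at most $\epsilon/4$. The total error is at most $\epsilon$, and the time is polynomial by Lemma~\ref{lem:time}.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:margin}}
Draw a map $\Psi_0$ satisfying \eqref{eq:goal} with error $\epsilon=\gamma^2/10$ and failure probability $\delta\,4^{-n-2}$. With probability at least $1-\delta/2$, it is accurate on all pairs of binary strings of length at most $n$ in the domain. Condition on this event.

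Let $z=\sum_i\alpha_i\ell_i\Phi(x_i)/\|\Phi(x_i)\|$ be the shortest vector in the convex hull of the signed, normalized features on the support of $P$. Then $\gamma_0:=\|z\|\ge\gamma$, and $z$ has inner product at least $\gamma_0^2$ with every point of this hull. Put $w=\sum_i\alpha_i\ell_i\Psi_0(x_i)$. On the support of $P$,
\[ \ell\ip w{\Psi_0(x)}\ge\gamma_0^2-\epsilon,\qquad\|w\|^2\le\gamma_0^2+\epsilon,\qquad\|\Psi_0(x)\|^2\le1+\epsilon. \]
Thus $w$ has margin at least $0.9\gamma_0/1.1\ge0.8\gamma$.

Now let $\Psi=G\Psi_0$, with $G$ from Lemma~\ref{lem:jl} for error $\gamma/10$ and failure probability $\eta\delta/6$. For each $x$, the three inner products among the normalizations of $w$ and $\Psi_0(x)$ are all preserved except with probability $\eta\delta/2$. When they are, $Gw$ has margin at least $0.7\gamma/1.1\ge\gamma/2$ on $\Psi(x)$. By Markov's inequality, the bad fraction of $P$ exceeds $\eta$ with probability at most $\delta/2$.
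\end{proofof}

\section{Line Kernel: Witness Extraction}\label{app:hard}
We first check that sketchability implies a constant edge.

\begin{lemma}\label{lem:edge}
For every sketchable kernel and every $n$, there is a random circuit of size $\mathrm{poly}(n)$, with outputs in the unit ball, whose edge is at least $1/8$ on every distribution of margin $1/2$ on inputs of length at most $n$.
\end{lemma}
\begin{proof}
Take $\Psi_0$ satisfying \eqref{eq:goal} with $\epsilon=\delta=1/100$, and put $\Psi=\Psi_0/\max(1,\|\Psi_0\|)$. If $\Psi_0$ is accurate on $(x,x)$, $(x',x')$ and $(x,x')$, then $\ip{\Psi(x)}{\Psi(x')}$ is within $2\epsilon$ of $\widehat K(x,x')$. The error is always at most $2$, so its expectation is at most $2\epsilon+6\delta=0.08$. Rounding coordinates toward zero with enough bits keeps this below $0.1$. For independent samples $(x,\ell),(x',\ell')$ from $P$, the edge is therefore
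\[ \EE\left[\ell\ell'\ip{\Psi(x)}{\Psi(x')}\right]\ge\left\|\EE\left[\ell\,\Phi(x)/\|\Phi(x)\|\right]\right\|^2-0.1\ge\tfrac14-0.1.\qedhere \]
\end{proof}

Suppose $y$ has witness $s$. For a map $\Psi$ into the unit ball of $\RR^d$, define its line averages and their variance by
\[ \mu_c:=\EE_{a\in\FF}\,\Psi(y,a,sa+c),\qquad v(\Psi,y):=\EE_{c\in\FF}\left\|\mu_c-\EE_{c'}\mu_{c'}\right\|^2\in[0,1]. \]
For $c\ne c'$, the \emph{two-line distribution} $P_{y,c,c'}$ is the equal mixture of a uniform point on line $c$ labeled $+1$ and a uniform point on line $c'$ labeled $-1$. Its margin under $K_L$ is $1/\sqrt2$.

\begin{lemma}\label{lem:twolines}
If a random map $\Psi$ has edge at least $\rho$ on $P_{y,c,c'}$ for all $c\ne c'$, then $v(\Psi,y)\ge\rho/2$ with probability at least $\rho/2$.
\end{lemma}
\begin{proof}
The hypothesis says that $\EE_\Psi\|\mu_c-\mu_{c'}\|^2\ge4\rho$ for $c\ne c'$. Independent uniform $c,c'$ differ with probability at least $1/2$, and satisfy $\EE_{c,c'}\|\mu_c-\mu_{c'}\|^2=2v(\Psi,y)$. Hence $\EE_\Psi v(\Psi,y)\ge\rho$, and the claim follows from $v(\Psi,y)\le1$.
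\end{proof}

\begin{lemma}[Extraction]\label{lem:extract}
There is a polynomial-time quantum algorithm that, given $y\in L$ and a Boolean circuit $\Psi$ with outputs in the unit ball of $\RR^d$, returns the witness of $y$ with probability at least $v(\Psi,y)/d$.
\end{lemma}
\begin{proof}
The characters of $\FF^2$ are $(a,b)\mapsto(-1)^{\Tr(\alpha a+\beta b)}$ for $\alpha,\beta\in\FF$, where $\Tr$ is the trace to $\FF_2$. Let $\widehat\Psi(\alpha,\beta)\in\RR^d$ be the corresponding Fourier coefficient of $\Psi(y,\cdot,\cdot)$. Substituting $b=sa+c$ and using characteristic two, we find
\[ \widehat\Psi(\beta s,\beta)=\EE_{a,c}\left[\Psi(y,a,sa+c)(-1)^{\Tr(\beta c)}\right]=\EE_c\left[\mu_c(-1)^{\Tr(\beta c)}\right]. \]
Parseval's identity for $c\mapsto\mu_c$ gives
\begin{equation}\label{eq:parseval}
\sum_{\beta\ne0}\|\widehat\Psi(\beta s,\beta)\|^2=v(\Psi,y).
\end{equation}

Choose a uniform coordinate $j\in[d]$, and suppose the outputs are multiples of $2^{-B}$. For $0\le t<2^{B+1}$, let $f(a,b,t)=1$ if $t<2^B(1+\Psi_j(y,a,b))$, and $f(a,b,t)=-1$ otherwise. Then $\EE_tf(a,b,t)=\Psi_j(y,a,b)$, and $f$ has a polynomial-size circuit.

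Prepare the uniform superposition over $(a,b,t)$, apply the phase $f$, apply a Hadamard gate to each qubit, and measure. This is Fourier sampling~\cite{BV97}: each character is returned with probability equal to its squared Fourier coefficient. The trace form is nondegenerate, so a linear change of basis expresses the first two parts of the outcome as $(\alpha,\beta)$. The outcome $(\alpha,\beta)$ with the trivial character in $t$ has probability $\widehat\Psi_j(\alpha,\beta)^2$. Whenever $\beta\ne0$, return $\alpha/\beta$. By \eqref{eq:parseval}, this equals $s$ with probability at least $v(\Psi,y)/d$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:hard}}
For the first part, fix an instance length $n$. The triples $(y,a,b)$ with $|y|=n$ have polynomial length, so we have a distribution on polynomial-size circuits with edge $\rho\ge1/\mathrm{poly}(n)$ on all their two-line distributions. Draw $\lceil2(n+1)/\rho\rceil$ circuits independently. By Lemma~\ref{lem:twolines}, for a fixed $y\in L$ the probability that none has $v(\Psi,y)\ge\rho/2$ is at most $e^{-n-1}$. By a union bound, some list of circuits works for every $y\in L$ of length $n$.

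Use this list as advice. On input $y$, run Lemma~\ref{lem:extract} $O(d/\rho)$ times on each circuit, where $d$ is its output dimension. Accept if $V$ accepts one of the returned strings. This finds the witness with probability at least $2/3$ when $y\in L$, and never accepts otherwise. Hence $L\in\mathsf{BQP}/\mathsf{poly}$. The statement about sketchability follows from Lemma~\ref{lem:edge}.

For the second part, let $y$ be a formula with exactly one satisfying assignment. Definition~\ref{def:line}, with $y$ fixed and $V$ checking padded assignments, gives a polynomial-size circuit for a kernel on $\FF^2$. Run the assumed algorithm on this circuit. By Lemmas~\ref{lem:twolines} and~\ref{lem:extract}, we recover the assignment with inverse polynomial probability. The Valiant--Vazirani reduction~\cite{VV86} maps, in randomized polynomial time, satisfiable formulas to uniquely satisfiable ones with inverse polynomial probability, and unsatisfiable formulas to unsatisfiable ones. We compose the two procedures, stop any run that exceeds its time bound, and check every returned assignment. Polynomially many repetitions decide satisfiability.
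\end{proofof}

\begin{proofof}{Corollary~\ref{cor:tight}}
Fix $L\in\mathsf{UP}\setminus\mathsf{BQP}/\mathsf{poly}$, and let $X_n$ be the set of triples $(y,a,b)$ with $|y|=n$. We first observe that a kernel is not sketchable if its normalization on each $X_n$ has the form
\begin{equation}\label{eq:shifted}
c_n+(1-c_n)K_L,\qquad0\le c_n\le1/2.
\end{equation}
Indeed, two-line distributions have margin $\sqrt{(1-c_n)/2}\ge1/2$ under \eqref{eq:shifted}. Lemma~\ref{lem:edge} would give a constant edge on all of them, and the proof of Theorem~\ref{thm:hard} uses nothing more.

Add to each $X_n$ a dummy atom $\bot_n$ that forms its own class under $K_L$. Put $\eta=2^{-k(n)}$, and let $\kappa=1-\eta+\eta K_L$ on $X_n\cup\{\bot_n\}$, with $\kappa=0$ between different values of $n$. This kernel is nonnegative and has unit diagonal. It is also sketchable, using separate coordinates for each $n$. If $\eta\le\epsilon$, we map all these atoms to the same unit vector. If $\eta>\epsilon$, there are at most $2^{3k}+1\le\epsilon^{-3}+1$ of them, so we can enumerate their classes and write down the features.

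To violate only the degree bound, start from the leaf $x$ and pair the current node with itself $k$ times. This monotone forest has size $O(k)$. Its kernel is $\kappa^{1/\eta}$, which has the form \eqref{eq:shifted} with $c_n=(1-\eta)^{1/\eta}\le1/e$.

To violate only monotonicity, use the degree-one forest $x-\bot_n$. Its kernel is $\eta(1+K_L)$, whose normalization is \eqref{eq:shifted} with $c_n=1/2$.

To violate only the nonnegativity of $\kappa$, negate the feature vector of $\bot_n$, which preserves sketchability. The monotone forest $x+\bot_n$ then gives the same kernel $\eta(1+K_L)$.
\end{proofof}

\end{document}
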